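\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Minimal feedback representations in linear quadratic leader-follower games for mean-field switching diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how much \emph{memory} the leader needs in a linear quadratic leader-follower game with regime switching and conditional mean-field terms. For an $n$-dimensional state, the feedback of Lv, Xiong, and Zhang carries $4n$ real variables. We fix a nonzero initial state and prove the following for almost every game to which their feedback theorem applies. The least dimension of a Lipschitz jump diffusion that produces the leader's equilibrium control is $r=2n+\min\{2n,\ell\}$, where $\ell\le\infty$ is the largest number of jumps that the Markov chain can make. For affine systems it is $4n$ as soon as $\ell\ge1$. If only $\kappa$ memory states can be carried across a given intermediate time, the leader's least loss has exact order $\kappa^{-2/r}$. Further, neither equilibrium control is a function of the time, the regime, the state, and its conditional mean. When $\ell>2n$, a leader who feeds these processes into a Lipschitz compensator still needs $2n$ additional variables.
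\end{abstract}

\section{Introduction}

In an open-loop leader-follower game, the leader commits to a whole control process and the follower replies optimally. For linear quadratic (LQ) stochastic games, Yong \cite{Yong} put the equilibrium into feedback form by adjoining a multiplier $\psi$ to the $n$-dimensional state $x$. Feedback representations have since been found under asymmetric information \cite{SWX} and with jumps \cite{Moon}. Recording past commitments in extra state variables is also a standard device in economics; see \cite{KP,MM}.

Lv, Xiong, and Zhang \cite{LXZ} treated \emph{mean-field switching diffusions}, in which the dynamics and the costs involve the conditional mean $\wh x$ of the state given the history of a Markov chain $\alpha$. Huang et al.\ \cite{HLXZ} recently studied such a model with two competing followers. Remark 3.2 of \cite{LXZ} asks for a feedback for the follower in $(x,\wh x)$ alone. The representation obtained there for both players uses $(x,\wh x,\psi,\wh\psi)$, that is, $4n$ real variables. We ask how far this number can be lowered.

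To our knowledge, no lower bound has been proved for these representations. The equilibrium is known to be \emph{time-inconsistent}; see Simaan and Cruz \cite{SC} and, for a recent account, L\"u, Ma, and Wang \cite{LMW}. This gives no bound on memory: in a deterministic game with a fixed initial state, the leader's control is a function of time alone. \emph{Realization theory} characterizes minimal systems by reachability and observability; see Sussmann \cite{Sussmann} for nonlinear systems and Petreczky and Vidal \cite{PV} for jump-Markov linear systems. We follow that principle. The difficulty is that the closed-loop coefficients are not free parameters. They come from four coupled Riccati equations, the multiplier starts at zero, and a scalar Brownian motion and a finite chain are the only sources of randomness.

In this paper, we fix $x_0\ne0$ and the law of the chain, and let $\ell$ be the largest possible number of jumps. We prove the following for almost every game to which the feedback theorem of \cite{LXZ} applies. Both controls may be scalar, and both may enter the diffusion.
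\begin{itemize}
\item The least order of a Lipschitz realization of the leader's control is $r=2n+\min\{2n,\ell\}$ (Theorem \ref{thm:order}). So the order $4n$ is optimal exactly when $\ell\ge2n$, for instance for an irreducible chain with at least two states. When $1\le\ell<2n$, a \emph{nonlinear} realization is smaller than every affine one.
\item Carrying only $\kappa$ memory states across a fixed intermediate time costs the leader an amount of order $\kappa^{-2/r}$. If $\ell\ge1$, affine realizations of order below $4n$ lose at least a fixed amount, however large their gains (Theorem \ref{thm:loss}).
\item Neither equilibrium control is a Borel function of $(t,\alpha,x,\wh x)$ (Theorem \ref{thm:static}). If $\ell>2n$, a Lipschitz compensator for the leader that observes $W$, $\alpha$, $x$, and $\wh x$ needs exactly $2n$ variables of its own (Theorem \ref{thm:comp}).
\end{itemize}
Several tools are borrowed. Densities are obtained by varying jump times, as in Bakhtin and Hurth \cite{BH}, and from the criterion of Bouleau and Hirsch \cite{BoH}. The loss estimates use covering arguments from quantization theory \cite{GL}. The steering of the Brownian path in Section \ref{sec:obs} follows the idea of the Stroock--Varadhan support theorem \cite{SV}.

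Section \ref{sec:form} states the problem and recalls the feedback of \cite{LXZ}. Section \ref{sec:nondeg} shows that almost every game is nondegenerate. Sections \ref{sec:real} and \ref{sec:obs} treat the leader without and with state observation, respectively, and Section \ref{sec:concl} lists some remaining questions.

\emph{Motivation: a change of fund manager}. In the pension problem of \cite{LXZ}, a company announces a contribution plan and an employee responds to it. Suppose that the company replaces its manager at time $s$. The employee's earlier payments relied on the announced plan, so the successor must be told something about the past. For almost every scalar game in our class, with a market that moves back and forth between two regimes, we have $r=4$. The best handover note of $b$ bits then causes a loss of order $2^{-b/2}$.

\section{Problem formulation and preliminaries}\label{sec:form}

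Let $W$ be a scalar Brownian motion and $\alpha$ an independent right-continuous Markov chain on $\mathcal M=\{1,\dots,m\}$, with rates $\lambda_{ij}$ and $\alpha(0)=i_0$. They generate the completed filtration $\mathcal F_t$, and $\alpha$ alone generates $\mathcal F^\alpha_t$. The process $[M_{ij}]$ counts the jumps from $i$ to $j$. For a process $\phi$, write $\wh\phi(t)=E[\phi(t)|\mathcal F_t^\alpha]$ and $\|\phi\|^2=E\int_0^T|\phi|^2dt$.

The follower chooses $u_1$ in $\R^{m_1}$ and the leader chooses $u_2$ in $\R^{m_2}$, both adapted with finite norm. The state $x\in\R^n$ and the costs are
\begin{align*}
dx&=[Ax+\wh A\wh x+B_1u_1+B_2u_2]dt+[Cx+\wh C\wh x+D_1u_1+D_2u_2]dW,\quad x(0)=x_0,\\
J_k&=\tfrac12E\Big[\int_0^T\big(x^\top Q_kx+\wh x^\top\wh Q_k\wh x+u_k^\top N_ku_k\big)dt
+\big(x^\top G_kx+\wh x^\top\wh G_k\wh x\big)(T)\Big],\quad k=1,2.
\end{align*}
Every matrix depends only on the current regime. As in \cite{LXZ}, we assume:

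\smallskip
(A) $Q_k(i),\wh Q_k(i),G_k(i),\wh G_k(i)\ge0$ and $N_k(i)>0$ for $k=1,2$ and $i\in\mathcal M$.
\smallskip

The follower minimizes $J_1$ for the announced process $u_2$, and the leader minimizes $J_2$ given this response.

Throughout, $n,m_1,m_2\ge1$, the rates, $i_0$, and $x_0\ne0$ are fixed. A \emph{path of length $p$} is a sequence $(i_0,\dots,i_p)$ with all $\lambda_{i_{q-1}i_q}>0$. Let $\ell\in\{0,1,\dots,\infty\}$ be the supremum of the lengths of paths, and put
\[
\nu=\min\{2n,\ell\},\qquad r=2n+\nu .
\]
The lists $\vartheta$ of matrices satisfying (A) form a convex set $\Theta$ with nonempty interior in a Euclidean space (the weights are symmetric). A \emph{game} is a pair $(\vartheta,T)\in\Theta\times(0,\infty)$. ``Almost every'' refers to Lebesgue measure on this set.

We now recall the feedback of \cite{LXZ}. Write $\wt H=H+\wh H$ whenever $H$ has a hatted companion, and $(\Lambda P)(t,i)=\sum_j\lambda_{ij}P(t,j)$. Set
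\begin{gather*}
\wt N_1=N_1+D_1^\top P_1D_1,\quad S_k=B_k^\top P_1+D_k^\top P_1C,\quad \wh S_k=B_k^\top\wh P_1+D_k^\top P_1\wh C,\\
\mathbb A=A-B_1\wt N_1^{-1}S_1,\quad \mathbb C=C-D_1\wt N_1^{-1}S_1,\quad
\mathbb F_2=S_2-D_2^\top P_1D_1\wt N_1^{-1}S_1,\\
\mathbb F_1=-B_1\wt N_1^{-1}B_1^\top,\quad \mathbb B_1=-B_1\wt N_1^{-1}D_1^\top,\quad \mathbb D_1=-D_1\wt N_1^{-1}D_1^\top .
\end{gather*}
The matrices $\wh{\mathbb A},\wh{\mathbb C},\wh{\mathbb F}_2$ are obtained by putting hats on $A,C,S_1,S_2$. Let
\[
\mathbf A=\diag(\mathbb A,\mathbb A),\quad \mathbf C=\diag(\mathbb C,\mathbb C),\quad
\mathbf Q_2=\diag(Q_2,0),\quad \mathbf G_2=\diag(G_2,0),
\]
and $\mathbf F_2=(0,\mathbb F_2)$, and define their hatted versions likewise. The matrices $\mathbf F_1,\mathbf B_1,\mathbf D_1$ have zero diagonal blocks and both off-diagonal blocks equal to $\mathbb F_1,\mathbb B_1,\mathbb D_1$, respectively. Finally,
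\begin{gather*}
\mathbf B_2=\binom{B_2+\mathbb B_1P_1D_2}{0},\quad \mathbf D_2=\binom{D_2+\mathbb D_1P_1D_2}{0},\quad
\Gamma=(I-P_2\mathbf D_1)^{-1}P_2,\\
\wt N_2=N_2+\mathbf D_2^\top\Gamma\mathbf D_2,\quad
\mathbf J_2=\mathbf B_1^\top P_2+\mathbf C,\quad \wh{\mathbf J}_2=\mathbf B_1^\top\wh P_2+\wh{\mathbf C},\\
\mathbf S_2=\mathbf D_2^\top\Gamma\mathbf J_2+\mathbf B_2^\top P_2+\mathbf F_2,\quad
\wh{\mathbf S}_2=\mathbf D_2^\top\Gamma\wh{\mathbf J}_2+\mathbf B_2^\top\wh P_2+\wh{\mathbf F}_2 .
\end{gather*}
The Riccati equations are
\begin{equation}\label{ric}
\begin{aligned}
-\dot P_1&=P_1A+A^\top P_1+C^\top P_1C+Q_1-S_1^\top\wt N_1^{-1}S_1+\Lambda P_1,\\
-\dot{\wt P}_1&=\wt P_1\wt A+\wt A^\top\wt P_1+\wt C^\top P_1\wt C+\wt Q_1-\wt S_1^\top\wt N_1^{-1}\wt S_1+\Lambda\wt P_1,\\
-\dot P_2&=P_2\mathbf A+\mathbf A^\top P_2+P_2\mathbf F_1P_2+\mathbf Q_2+\mathbf J_2^\top\Gamma\mathbf J_2-\mathbf S_2^\top\wt N_2^{-1}\mathbf S_2+\Lambda P_2,\\
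-\dot{\wt P}_2&=\wt P_2\wt{\mathbf A}+\wt{\mathbf A}^\top\wt P_2+\wt P_2\mathbf F_1\wt P_2+\wt{\mathbf Q}_2+\wt{\mathbf J}_2^\top\Gamma\wt{\mathbf J}_2-\wt{\mathbf S}_2^\top\wt N_2^{-1}\wt{\mathbf S}_2+\Lambda\wt P_2,
\end{aligned}
\end{equation}
with terminal values $G_1,\wt G_1,\mathbf G_2,\wt{\mathbf G}_2$. A game is \emph{regular} if \eqref{ric} has a solution on $[0,T]$ along which $\wt N_1$, $I-P_2\mathbf D_1$, and $\wt N_2$ are invertible.

\begin{proposition}[{\cite[Lemma 4.1, Theorems 4.2 and 4.3]{LXZ}}]\label{prop:source}
A regular game has an open-loop Stackelberg equilibrium $(u_1^*,u_2^*)$. With $X=(x^*,\psi)$, $X(0)=X_0=(x_0,0)$, $Y=P_2X+\wh P_2\wh X$, and $U=\mathbf J_2X+\wh{\mathbf J}_2\wh X+\mathbf D_2u_2^*$, it satisfies
\begin{equation}\label{source}
\begin{aligned}
dX&=[\mathbf AX+\wh{\mathbf A}\wh X+\mathbf F_1Y+\mathbf B_1\Gamma U+\mathbf B_2u_2^*]dt+(I+\mathbf D_1\Gamma)U\,dW,\\
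u_2^*&=-\wt N_2^{-1}[\mathbf S_2X+\wh{\mathbf S}_2\wh X],\\
u_1^*&=-\wt N_1^{-1}[S_1x^*+\wh S_1\wh x^*+(0,B_1^\top)Y+(0,D_1^\top)\Gamma U+D_1^\top P_1D_2u_2^*].
\end{aligned}
\end{equation}
\end{proposition}

Put $\check X=X-\wh X$ and $\Xi=(\check X,\wh X)\in\R^{4n}$. By \cite[Lemma 2.4]{LXZ}, system \eqref{source} takes the form
\begin{equation}\label{closed}
\begin{gathered}
d\check X=\mathcal A\check X\,dt+(\mathcal C\check X+\wt{\mathcal C}\wh X)dW,\qquad d\wh X=\wt{\mathcal A}\wh X\,dt,\qquad \Xi(0)=(0,X_0),\\
u_k^*=\mathcal K_kX+\wh{\mathcal K}_k\wh X=\mathcal K_k\check X+\wt{\mathcal K}_k\wh X,
\end{gathered}
\end{equation}
with coefficients evaluated at $(t,\alpha(t))$. We write $\mathcal K_k^\psi$ and $\wh{\mathcal K}_k^\psi$ for the last $n$ columns of $\mathcal K_k$ and $\wh{\mathcal K}_k$.

The \emph{loss} $\Delta(u)$ is the leader's cost when she announces $u$, minus her equilibrium cost. Let $x$ be the state under $u$ and the follower's optimal response. The expansion in the proof of \cite[Lemma 4.1]{LXZ} shows that $\Delta(u)$ is the quadratic form $J_2$ evaluated at $(x-x^*,u-u_2^*)$. Moreover, $x-x^*$ solves a decoupled linear forward-backward equation with input $u-u_2^*$ and zero boundary data. Standard estimates and (A) give
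\begin{equation}\label{loss}
c\|u-u_2^*\|^2\le\Delta(u)\le c'\|u-u_2^*\|^2,\qquad \|x-x^*\|\le c'\|u-u_2^*\|.
\end{equation}
In particular, $u_2^*$ is unique. Here and below, $c,c'>0$ may change from line to line. They depend only on the game and, where one is fixed, on a time $s$.

Call a function of $(t,i,\zeta)$ a \emph{Lipschitz coefficient} if it is continuous in $(t,\zeta)$ and Lipschitz in $\zeta$, uniformly over $t\in[0,T]$. A \emph{realization of order $d$} of a control $u$ is a system in $\R^d$,
\begin{equation}\label{real}
d\zeta=b(t,\alpha,\zeta)dt+\sigma(t,\alpha,\zeta)dW+\sum_{i\ne j}g_{ij}(t,\zeta(t-))\,d[M_{ij}],\qquad u=h(t,\alpha,\zeta),
\end{equation}
with Lipschitz coefficients and a deterministic initial value. The last identity is required $dt\otimes dP$-a.e. The realization is \emph{affine} if all its coefficients are affine in $\zeta$. The coefficients may depend on the game and on $x_0$, and neither the time nor the current regime counts toward the order. System \eqref{closed} is an affine realization of $u_2^*$ of order $4n$.

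\section{Nondegeneracy of almost every game}\label{sec:nondeg}

Fix a path $(i_0,\dots,i_\nu)$. If $\ell>2n$, choose it so that it extends by one more regime $i_{\nu+1}$. For a regular game, let $\Phi_i(t,s)$ and $\wt\Phi_i(t,s)$, $t,s\in[0,T]$, be the transition matrices of $\mathcal A(\cdot,i)$ and $\wt{\mathcal A}(\cdot,i)$. For $p\le\nu$, define
\begin{equation}\label{H}
H_p(s;\tau_1,\dots,\tau_p)=\wt\Phi_{i_p}(s,\tau_p)\wt\Phi_{i_{p-1}}(\tau_p,\tau_{p-1})\cdots\wt\Phi_{i_0}(\tau_1,0)X_0 .
\end{equation}
This is the value of $\wh X(s)$ when the chain follows $(i_0,\dots,i_p)$ with jump times $\tau_1<\dots<\tau_p<s$.

Let $\Xi^0=(\check X^0,\wh X^0)$ solve \eqref{closed} with the regime frozen at $i_0$, and let $\gamma(t)$ be the Malliavin matrix of $\check X^0(t)$. Put
\[
t_q=\frac{qT}{2n+1},\qquad
\Sigma_i=\begin{pmatrix}\mathbb C(T,i)&\wh{\mathbb C}(T,i)\\0&0\end{pmatrix}.
\]
A regular game is \emph{nondegenerate} if the following conditions hold.
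\begin{itemize}
\item[(R1)] If $\ell\ge1$, the Jacobian $\partial_\tau H_\nu(T;t_1,\dots,t_\nu)$ has rank $\nu$, and the vectors $\partial_\tau H_1(T;t_q)$, $1\le q\le2n$, span $\R^{2n}$.
\item[(R2)] $E\det\gamma(T)>0$.
\item[(R3)] For each $i$, the $4n$ columns of $\big(\mathcal K_2(t,i)\Phi_i(t,0),\ \wt{\mathcal K}_2(t,i)\wt\Phi_i(t,0)\big)$ are linearly independent functions of $t\in[0,T]$.
\item[(R4)] Neither $\mathcal K_1^\psi(\cdot,i_0)$ nor $\mathcal K_2^\psi(\cdot,i_0)$ vanishes identically.
\item[(R5)] If $\ell>2n$, put $\mathsf K=(\mathcal K_2^\psi,\wh{\mathcal K}_2^\psi)(T,i_{\nu+1})$. The rows of the matrices $\mathsf K\Sigma_{i_{\nu+1}}^p\Sigma_{i_\nu}^q$, $0\le p<n$, $q\in\{0,1\}$, span $\R^{2n}$.
\end{itemize}

\begin{lemma}\label{lem:generic}
Every $\vartheta\in\Theta$ gives a regular game for small $T$. The nondegenerate games form a relatively open and dense subset of full measure in the set of regular games.
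\end{lemma}

\begin{proof}
\emph{Step 1: reduction to test games.} In the variable $T-t$, system \eqref{ric} is autonomous. Its right side is rational in $\vartheta$ and the unknowns, on the open set where the three inverses exist. The terminal values lie in this set. Indeed, $\wt N_1(T)>0$, the matrix $\mathbf G_2\mathbf D_1$ has square zero, and $\mathbf G_2\mathbf D_1\mathbf G_2=0$. Hence
\begin{equation}\label{GammaT}
\Gamma(T)=\mathbf G_2,\qquad \wt N_2(T)>0 .
\end{equation}
So the regular games are those with $0<T<T^*(\vartheta)$, where the lifetime $T^*$ is positive and lower semicontinuous. Those with $\vartheta\in\operatorname{int}\Theta$ form an open, dense subset of full measure. This subset is connected: decrease $T$, move along a segment in $\operatorname{int}\Theta$, and increase $T$ again.

By analytic dependence for ordinary differential equations, the coefficients in \eqref{closed} and the transition matrices are real analytic in the game and in their time arguments, up to the boundary. The same holds for $E\det\gamma(t)$. To see this, put $f=\mathcal C\check X^0+\wt{\mathcal C}\wh X^0$, and let $d\Psi=\mathcal A\Psi dt+\mathcal C\Psi dW$, $\Psi(0)=I$, in regime $i_0$. Then
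\[
\gamma(t)=\Psi(t)\int_0^t\Psi^{-1}ff^\top\Psi^{-\top}ds\;\Psi(t)^\top,
\]
and It\^o's formula gives
\[
d\gamma=(\mathcal A\gamma+\gamma\mathcal A^\top+\mathcal C\gamma\mathcal C^\top+ff^\top)dt+(\mathcal C\gamma+\gamma\mathcal C^\top)dW .
\]
Thus $(\gamma,\Xi^0\Xi^{0\top})$ solves a homogeneous linear stochastic equation with deterministic analytic coefficients. Its moments of degree $2n$ solve a linear ordinary differential equation with analytic coefficients, and $E\det\gamma$ is a linear combination of them.

Each of (R1)--(R5) therefore says that an analytic function of the game is nonzero; for the rank conditions, use Gram determinants. A nonzero analytic function on a connected open set vanishes only on a null set with empty interior. By continuity, it suffices to find one regular game for each condition, possibly with $\vartheta$ on the boundary of $\Theta$.

\emph{Step 2: form of the test games.} The conditions are invariant under linear changes of the state coordinates, so assume $x_0=e_1$. In every test game $N_k=I$ and $D_k=0$. All matrices that are not mentioned are zero. Let $[a]$ denote a matrix with first column $a$ and all other columns zero. Put
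\[
\one=(1,\dots,1)^\top,\qquad A_0=\diag(n+1,\dots,2n),\qquad R_k=B_kB_k^\top,\qquad H^\circ=\diag(H,H),
\]
and
\[
\Pi=P_2+\begin{pmatrix}0&P_1\\P_1&0\end{pmatrix},\qquad
\wt\Pi=\wt P_2+\begin{pmatrix}0&\wt P_1\\\wt P_1&0\end{pmatrix},\qquad
\mathbf R=\begin{pmatrix}R_2&R_1\\R_1&0\end{pmatrix}.
\]
Adding the equations in \eqref{ric} gives
\begin{equation}\label{Pi}
-\dot\Pi=\Pi A^\circ+A^{\circ\top}\Pi+C^{\circ\top}\Pi C^\circ-\Pi\mathbf R\Pi+\begin{pmatrix}Q_2&Q_1\\Q_1&0\end{pmatrix}+\Lambda\Pi,\quad
\Pi(T)=\begin{pmatrix}G_2&G_1\\G_1&0\end{pmatrix}.
\end{equation}
The equation for $\wt\Pi$ has tildes on $\Pi,A,Q_k,G_k$, except that its third term is $\wt C^{\circ\top}\Pi\wt C^\circ$. Also
\[
\mathcal A=A^\circ-\mathbf R\Pi,\quad \mathcal C=C^\circ,\quad \mathcal K_1=-(0,B_1^\top)\Pi,\quad \mathcal K_2=-(B_2^\top,0)\Pi,
\]
and likewise with tildes.

\emph{Step 3: condition (R1).} Take
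\[
G_2=I,\qquad A(i)=A_0+\varepsilon i\,\one e_1^\top,\qquad B_1(i)=\sqrt{\varepsilon i}\,[\one].
\]
Then $\Pi=\wt\Pi=\diag(P,0)$, where $P$ solves the linear system $-\dot P=PA+A^\top P+\Lambda P$, $P(T)=I$. The game is regular, $P=e^{2(T-t)A_0}+O(\varepsilon)$, and
\[
\wt{\mathcal A}(t,i)=A_0^\circ+\varepsilon i\begin{pmatrix}\one e_1^\top&0\\-\one\one^\top e^{2(T-t)A_0}&\one e_1^\top\end{pmatrix}+O(\varepsilon^2).
\]
Differentiating \eqref{H} in $\tau_q$ inserts the factor $\wt{\mathcal A}(\tau_q,i_{q-1})-\wt{\mathcal A}(\tau_q,i_q)$ at time $\tau_q$. Hence
\[
\partial_{\tau_q}H_p(T;\tau)=\varepsilon(i_{q-1}-i_q)F(\tau_q)+O(\varepsilon^2),\qquad
F(t)=\binom{e^{(n+1)t}e^{(T-t)A_0}\one}{-e^{(n+1)(2T-t)}e^{(T-t)A_0}\one}.
\]
The components of $F$ are nonzero multiples of $e^{(1-j)t}$ and $e^{-(2n+1+j)t}$, $1\le j\le n$. These $2n$ exponents are distinct. A nontrivial combination of $2n$ distinct real exponentials has at most $2n-1$ real zeros, so $F(t_1),\dots,F(t_{2n})$ are independent. Since $i_{q-1}\ne i_q$, (R1) holds for small $\varepsilon>0$.

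\emph{Step 4: condition (R2).} Take $A=A_0$, $\wh A=-A_0$, $\wh C=\one e_1^\top$, $B_1=[e_1]$, and $\wh G_2=I$. Then $\Pi=0$, $\wt\Pi=\diag(I,0)$, and $\wh X^0(t)=(e_1,-te_1)$. Thus
\[
d\check X^0=A_0^\circ\check X^0dt+\binom{\one}{-t\one}dW .
\]
The matrix $\gamma(T)$ is the Gram matrix in $L^2(0,T)$ of the functions $e^{(n+j)(T-t)}$ and $-te^{(n+j)(T-t)}$, $1\le j\le n$. They are independent, which gives (R2).

\emph{Step 5: condition (R3).} Take $A=-\diag(1,\dots,n)$, $\wh A=-nI$, $Q_1=G_2=I$, and $B_2=\varepsilon[\one]$. At $\varepsilon=0$ the equations for $\Pi$ and $\wt\Pi$ are linear with diagonal blocks, so the game is regular for small $\varepsilon$. Divide the first row of the matrix in (R3) by $-\varepsilon$ and let $\varepsilon\to0$. Its entries converge uniformly, in some order, to
\[
e^{-2jT}e^{jt},\qquad \frac{e^{-jt}-e^{-2jT}e^{jt}}{2j},\qquad 1\le j\le2n .
\]
These $4n$ functions are independent. So (R3) holds for small $\varepsilon>0$.

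\emph{Step 6: conditions (R4) and (R5).} Take $G_1=I$, $B_1=[e_1]$, $B_2=[e_1]$, and $T$ small. If $\ell>2n$, let also $C(i_{\nu+1})$ be the cyclic shift of the coordinates and $\wh C(i_\nu)=I$. We have $\mathcal K_2^\psi(T,i)=-B_2^\top\ne0$. By \eqref{Pi}, the lower right block of $\dot\Pi(T,i)$ is $R_2$. Therefore $\dot{\mathcal K}_1^\psi(T,i)=-B_1^\top R_2\ne0$, and (R4) holds. The first row of $\mathsf K$ is $-(e_1^\top,0)$. Multiplication by the powers of $\Sigma_{i_{\nu+1}}$ gives every row $-(e_j^\top,0)$, and a further factor $\Sigma_{i_\nu}$ gives every row $-(0,e_j^\top)$. This proves (R5).
\end{proof}

\begin{remark}
The same proof works inside the subclass $D_1=D_2=0$, which contains all the test games. Some exceptional set is unavoidable: if $B_1=D_1=0$, then $\psi\equiv0$.
\end{remark}

The next lemma shows that $\Xi(s)$ spreads over $r$ dimensions. We use the following criterion of Bouleau and Hirsch \cite{BoH}; see also \cite[Section 2.1.3]{Nualart}. If a random vector has components in the Malliavin--Sobolev space $\mathbb D^{1,2}$ and Malliavin matrix $\gamma$, then its law restricted to $\{\det\gamma>0\}$ is absolutely continuous.

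\begin{lemma}\label{lem:density}
Let the game be nondegenerate and $s\in(0,T]$.
\begin{itemize}
\item[(a)] Given the trajectory of $\alpha$, the law of $\check X(s)$ has a nonzero absolutely continuous part in $\R^{2n}$.
\item[(b)] There are an event $\Omega_s\subset\{\alpha(s)=i_\nu\}$ of positive probability and a coordinate projection $\pi:\R^{4n}\to\R^r$ such that
\[
P\big(\Omega_s\cap\{\pi\Xi(s)\in S\}\big)\le c'\operatorname{Leb}(S)\quad\text{for all Borel }S\subset\R^r .
\]
\item[(c)] If $\ell\ge1$, the covariance matrix of $\Xi(s)$ given $\alpha(s)=i_1$ is positive definite.
\end{itemize}
\end{lemma}

\begin{proof}
By (R2) and analyticity, the event $\mathcal E_t=\{\det\gamma(t)>0\}$ has positive probability for all but finitely many $t\in(0,T]$. It depends only on $W|_{[0,t]}$. Fix a trajectory of $\alpha$, and take such a $t<s$ before its first jump. Variation of constants gives
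\[
\check X(s)=\Psi'\check X^0(t)+\xi,
\]
where $\Psi'$ is a.s.\ invertible and $(\Psi',\xi)$ depends only on the increments of $W$ after $t$. Condition on these increments and apply the criterion. It shows that the law of $\check X(s)$ restricted to $\mathcal E_t$ is absolutely continuous. This proves (a).

For (b), suppose first that $\nu\ge1$. By (R1) and analyticity, $\partial_\tau H_\nu(T;\tau)$ has rank $\nu$ at some point with $0<\tau_1<\dots<\tau_\nu<s$. The same holds for $H_\nu(s;\tau)=\wt\Phi_{i_\nu}(s,T)H_\nu(T;\tau)$. So some $\nu$ coordinates of $H_\nu(s;\cdot)$ form a diffeomorphism on a small neighborhood $O$ of that point. Let $\pi$ keep these coordinates of $\wh X$ and all of $\check X$.

Choose $t<\inf_O\tau_1$ with $P(\mathcal E_t)>0$. Intersect $\mathcal E_t$ with the event that, on $[0,s]$, the chain follows exactly $(i_0,\dots,i_\nu)$ with jump times in $O$. The jump times have a positive density on $O$ and are independent of $W$. By the first paragraph and Fubini's theorem, the law of $\pi\Xi(s)$ on this intersection is nonzero and absolutely continuous. Restricting further to the set where its density is below a large constant gives $\Omega_s$. For $\nu=0$, the first paragraph applies directly.

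For (c), suppose that $a^\top\check X(s)+b^\top\wh X(s)$ is a.s.\ constant on $\{\alpha(s)=i_1\}$. The trajectory of $\alpha$ determines $\wh X(s)$, so (a) gives $a=0$. Trajectories with one jump then show that $b^\top H_1(s;\tau)$ is constant for $\tau\in(0,s)$, and hence for $\tau\in[0,T]$ by analyticity. Thus $b^\top\wt\Phi_{i_1}(s,T)\partial_\tau H_1(T;t_q)=0$ for every $q$. By (R1), $b=0$.
\end{proof}

\section{The problem without state observation}\label{sec:real}

In this section, the leader computes her control from $W$ and $\alpha$, and every variable that she stores is counted. We begin with the upper bound.

\begin{lemma}\label{lem:upper}
In every regular game, $u_2^*$ has a realization of order $r$.
\end{lemma}

\begin{proof}
If $\ell\ge2n$, use \eqref{closed}. If $\ell=0$, then $\wh X$ is deterministic and $\zeta=\check X$ suffices. Let $1\le\ell<2n$. If the chain has so far jumped into $j_1,\dots,j_p$ at times $\tau_1,\dots,\tau_p$, put
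\[
\eta=(\tau_1+2Tj_1,\dots,\tau_p+2Tj_p,0,\dots,0)\in\R^\ell .
\]
As each $\tau_q$ ranges over $[0,T]$, these vectors fill a compact box. Different paths give disjoint boxes, and there are finitely many paths.

On the box of a path, define $H(t,\eta)$ by formula \eqref{H} for that path. Define also $g_{ij}(t,\eta)=(t+2Tj)e_{p+1}$ if $p<\ell$, and $g_{ij}=0$ if $p=\ell$. These functions are smooth on each box, so they are Lipschitz on the product of $[0,T]$ with the union of the boxes. Extend them coordinatewise to Lipschitz functions on $[0,T]\times\R^\ell$. Then
\[
d\eta=\sum_{i\ne j}g_{ij}(t,\eta(t-))\,d[M_{ij}],\qquad \eta(0)=0,\qquad \wh X(t)=H(t,\eta(t)).
\]
Substitution in \eqref{closed} gives a realization with $\zeta=(\check X,\eta)\in\R^{2n+\ell}$.
\end{proof}

Now fix $s\in(0,T)$, and let $\omega_s=(\alpha(t),W(t)-W(s))_{t\in[s,T]}$. On $\{\alpha(s)=i\}$, the conditional law of $\omega_s$ given $\mathcal F_s$ is a fixed measure $P^i$. Put $\mathcal H_i=L^2(dt\otimes P^i;\R^{m_2})$.

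A control $u$ has \emph{memory $\mu$ at time $s$} if $\mu$ is $\mathcal F_s$-measurable and $u|_{[s,T]}$ is a measurable function of $(\mu,\omega_s)$. On $\{\alpha(s)=i\}$, we regard this function as an element $V_i(\mu)$ of $\mathcal H_i$. No regularity is imposed on $\mu$ or $V_i$, and the control before time $s$ is unrestricted.

A control with realization \eqref{real} has memory $\zeta(s)$. By the usual stability estimate for stochastic differential equations, its maps $V_i:\R^d\to\mathcal H_i$ are Lipschitz. They are affine if the realization is affine.

\begin{lemma}\label{lem:decode}
Let the game be nondegenerate. There are bounded linear maps $\mathcal L_i^+:\mathcal H_i\to\R^{4n}$ such that every control $u$ with memory $\mu$ at time $s$ satisfies
\[
\Delta(u)\ge c\,E\big[1_{\{\alpha(s)=i\}}\,|\Xi(s)-\mathcal L_i^+V_i(\mu)|^2\big],\qquad i\in\mathcal M .
\]
\end{lemma}

\begin{proof}
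Restart \eqref{closed} at time $s$ from regime $i$ and state $\xi=(\xi_1,\xi_2)\in\R^{4n}$. Let $\mathcal L_i\xi\in\mathcal H_i$ be the resulting control of the leader. The map $\mathcal L_i$ is linear. Suppose that $\mathcal L_i\xi=0$. The chain stays at $i$ with positive probability, and averaging over $W$ on this event gives
\[
\mathcal K_2(t,i)\Phi_i(t,s)\xi_1+\wt{\mathcal K}_2(t,i)\wt\Phi_i(t,s)\xi_2=0,\qquad t\in[s,T].
\]
The identity extends to $[0,T]$ by analyticity, and (R3) gives $\xi=0$. So $\mathcal L_i$ has a bounded left inverse $\mathcal L_i^+$. Conditioning on $\mathcal F_s$ yields
\[
\|u-u_2^*\|^2\ge E\big[1_{\{\alpha(s)=i\}}\|\mathcal L_i\Xi(s)-V_i(\mu)\|_{\mathcal H_i}^2\big].
\]
It remains to apply $\mathcal L_i^+$ and \eqref{loss}.
\end{proof}

\begin{theorem}\label{thm:loss}
Let the game be nondegenerate and fix $s\in(0,T)$.
\begin{itemize}
\item[(i)] Let $\Delta_\kappa$ be the infimum of the loss over controls having a memory with at most $\kappa$ values at time $s$. Then
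\[
c\,\kappa^{-2/r}\le\Delta_\kappa\le c'\kappa^{-2/r},\qquad \kappa=1,2,\dots
\]
\item[(ii)] Let $u$ have a realization of order $d<r$. Let $L$ be a common Lipschitz constant of its maps $V_i$, and put $\rho=(E|\zeta(s)|^2)^{1/2}$. Then
\[
\Delta(u)\ge c\,(1+L\rho)^{-2d/(r-d)} .
\]
\item[(iii)] If $\ell\ge1$, then $\Delta(u)\ge c$ for every $u$ with an affine realization of order $d<4n$.
\end{itemize}
\end{theorem}

\begin{proof}
Take $\Omega_s$ and $\pi$ from Lemma \ref{lem:density}(b). Put $p=P(\Omega_s)$ and $F=\pi\mathcal L_{i_\nu}^+V_{i_\nu}$. By Lemma \ref{lem:decode}, for every $\varepsilon>0$,
\begin{equation}\label{cheb}
\Delta(u)\ge c\,\varepsilon^2P\big(\Omega_s\cap\{|\pi\Xi(s)-F(\mu)|>\varepsilon\}\big).
\end{equation}

(i) The variable $F(\mu)$ takes at most $\kappa$ values. So the part of $\Omega_s$ on which $|\pi\Xi(s)-F(\mu)|\le\varepsilon$ has probability at most $c'\kappa\varepsilon^r$. Choose $\varepsilon$ to make this bound equal to $p/2$. Then \eqref{cheb} gives the lower estimate.

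For the upper estimate, take the realization of Lemma \ref{lem:upper}. Its state $\zeta(s)\in\R^r$ has moments of all orders. A random vector in $\R^r$ with a finite moment of order greater than $2$ can be approximated by a $\kappa$-valued function of itself with mean square error $O(\kappa^{-2/r})$; see \cite[Theorem 6.2]{GL}. Let $\mu$ be such an approximation of $\zeta(s)$. Play $u_2^*$ before time $s$, and restart the realization from $\mu$ at time $s$. Since the maps $V_i$ are Lipschitz, \eqref{loss} bounds the loss by $c'\kappa^{-2/r}$.

(ii) Here $\mu=\zeta(s)$, and $F$ is $c'L$-Lipschitz. The event $|\zeta(s)|>2\rho/\sqrt p$ has probability at most $p/4$. The image under $F$ of the ball of radius $2\rho/\sqrt p$ in $\R^d$ is covered by at most $(1+c'L\rho/\varepsilon)^d$ balls of radius $\varepsilon$. Doubling their radii and using Lemma \ref{lem:density}(b), we find for $\varepsilon\le1$ that
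\[
P\big(\Omega_s\cap\{|\pi\Xi(s)-F(\mu)|\le\varepsilon\}\big)\le\frac p4+c'(1+L\rho)^d\varepsilon^{r-d}.
\]
The right side is at most $p/2$ when $\varepsilon$ is a small constant times $(1+L\rho)^{-d/(r-d)}$. Now apply \eqref{cheb}.

(iii) The affine map $\mathcal L_{i_1}^+V_{i_1}$ sends $\R^d$ into a hyperplane $\{\xi:e^\top\xi=a\}$ with $|e|=1$. By Lemma \ref{lem:decode},
\[
\Delta(u)\ge c\,P(\alpha(s)=i_1)\operatorname{Var}\big(e^\top\Xi(s)\,\big|\,\alpha(s)=i_1\big).
\]
Lemma \ref{lem:density}(c) bounds the right side away from zero, uniformly in $e$.
\end{proof}

\begin{theorem}\label{thm:order}
In every nondegenerate game, and hence in almost every regular game, the least order of a realization of $u_2^*$ is
\[
2n+\min\{2n,\ell\}.
\]
The least order of an affine realization is $2n$ if $\ell=0$, and $4n$ if $\ell\ge1$.
\end{theorem}

\begin{proof}
The upper bounds come from Lemma \ref{lem:upper} and \eqref{closed}; for $\ell=0$, the realization in that lemma is affine. Since $\Delta(u_2^*)=0$, the lower bounds follow from Theorem \ref{thm:loss}(ii) and (iii).
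\end{proof}

\section{The problem with state observation}\label{sec:obs}

We now give the players the state and its conditional mean at no charge. Consider first a feedback without memory.

\begin{theorem}\label{thm:static}
Let the game be nondegenerate and $k\in\{1,2\}$. There is no Borel function $f$ such that $u_k^*=f(t,\alpha,x^*,\wh x^*)$ holds $dt\otimes dP$-a.e.

Moreover, suppose that the leader announces a control $u$ that satisfies $u=f(t,\alpha,x,\wh x)$ along the resulting state, where $f$ is Borel and $L$-Lipschitz in $(x,\wh x)$. Then $\Delta(u)\ge c(1+L)^{-2}$.
\end{theorem}

\begin{proof}
Suppose that $u_k^*=f(t,\alpha,x^*,\wh x^*)$. By (R4) and analyticity, there is a time $t>0$ at which the identity holds a.s.\ and $\mathcal K_k^\psi(t,i_0)\ne0$. On the event of no jump in $[0,t]$, the vector $\wh X(t)$ is deterministic. The identity then confines $(x^*(t),\psi(t))$ to a Borel set whose section at each $x$ is empty or a proper affine subspace of $\R^n$. This set is Lebesgue null, which contradicts Lemma \ref{lem:density}(a).

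The square-integrable functions of $(t,\alpha,x^*,\wh x^*)$ form a closed subspace of $L^2(dt\otimes dP)$. So $u_2^*$ lies at a distance $\delta>0$ from it. For $u$ as in the statement, \eqref{loss} gives
\[
\delta\le\|u_2^*-u\|+L\|(x-x^*,\wh x-\wh x^*)\|\le c'(1+L)\Delta(u)^{1/2}.\qedhere
\]
\end{proof}

Next we allow memory. A \emph{compensator of order $d$} for the leader is a process $\zeta$ in $\R^d$, with a deterministic initial value, such that $v=(x^*,\wh x^*,\zeta)$ satisfies
\begin{equation}\label{comp}
\begin{aligned}
d\zeta&=b(t,\alpha,v)dt+\sigma(t,\alpha,v)dW+\sum_{i\ne j}g_{ij}(t,v(t-))\,d[M_{ij}]+\Upsilon(t,\alpha)\,d\binom{x^*}{\wh x^*},\\
u_2^*&=h(t,\alpha,v).
\end{aligned}
\end{equation}
Here $b,\sigma,g_{ij},h$ are Lipschitz coefficients, and the matrix $\Upsilon(\cdot,i)$ is continuous on $[0,T]$. The choice $\zeta=(\psi,\wh\psi)$ in \eqref{source} is a compensator of order $2n$.

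Theorem \ref{thm:order} does not bound $d$, because $v$ need not solve a closed equation. The follower's actions move $x^*$, and so they keep passing information about $\psi$ to the leader. To deal with this, we use jumps of the chain and very fast movements of $W$, during which the drift has no time to act.

Let $z$ solve an equation of the form \eqref{real} in $\R^N$. Let $\phi_a^{t,i}$, $a\in\R$, be the flow of its diffusion field $\sigma(t,i,\cdot)$, with $t$ and $i$ frozen. Denote by $\mathcal I_i$ the set of continuous vector-valued functions $F$ on $[0,T]\times\R^N$ such that
\[
1_{\{\alpha(t)=i\}}F(t,z(t))=0\qquad dt\otimes dP\text{-a.e.}
\]
The pair $(\alpha,z)$ is right-continuous and a.s.\ continuous at $T$. So for $F\in\mathcal I_i$, this identity a.s.\ holds for all $t\in[0,T]$.

\begin{lemma}\label{lem:invariance}
(a) If $F\in\mathcal I_j$ and $\lambda_{ij}>0$, then $(t,z)\mapsto F(t,z+g_{ij}(t,z))$ belongs to $\mathcal I_i$.

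(b) If $F\in\mathcal I_i$ and $a\in\R$, then $(t,z)\mapsto F(t,\phi_a^{t,i}(z))$ belongs to $\mathcal I_i$.
\end{lemma}

\begin{proof}
(a) The predictable process $|F(t,z(t-)+g_{ij}(t,z(t-)))|$ vanishes at every jump from $i$ to $j$. Its expected integral against $d[M_{ij}]$ is therefore zero. This equals its expected integral against $\lambda_{ij}1_{\{\alpha(t-)=i\}}dt$, which proves (a).

(b) Fix $t<T$ and $0<\varepsilon<T-t$. Define
\[
\frac{dP^\varepsilon}{dP}=\exp\Big(\frac a\varepsilon\,[W(t+\varepsilon)-W(t)]-\frac{a^2}{2\varepsilon}\Big).
\]
The measure $P^\varepsilon$ is equivalent to $P$ and agrees with it on $\mathcal F_t$. Start the equation at $(t,z(t))$ with the regime frozen at $i$, and let $y(\theta)$ be its solution at time $t+\varepsilon\theta$. By Girsanov's theorem,
\[
dy=(a\sigma+\varepsilon b)(t+\varepsilon\theta,i,y)\,d\theta+\sqrt\varepsilon\,\sigma(t+\varepsilon\theta,i,y)\,dW^\varepsilon(\theta),\qquad 0\le\theta\le1,
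\]
where $W^\varepsilon$ is a $P^\varepsilon$-Brownian motion independent of $\mathcal F_t$. For each fixed initial value $y(0)$, Gronwall's inequality gives $E^\varepsilon|y(1)-\phi_a^{t,i}(y(0))|^2\to0$ as $\varepsilon\to0$.

Given $\mathcal F_t$ and $\alpha(t)=i$, the chain stays at $i$ until $t+\varepsilon$ with positive probability, independently of $y$. On that event $y(1)=z(t+\varepsilon)$. Hence $F(t+\varepsilon,y(1))=0$ holds $P^\varepsilon$-a.s.\ on $\{\alpha(t)=i\}$. Condition on $\mathcal F_t$ and let $\varepsilon\to0$ along a sequence. Continuity of $F$ gives $F(t,\phi_a^{t,i}(z(t)))=0$, $P$-a.s.\ on $\{\alpha(t)=i\}$. Since $t<T$ was arbitrary, (b) follows.
\end{proof}

\begin{theorem}\label{thm:comp}
Let $\ell>2n$. In every nondegenerate game, and hence in almost every regular game, the least order of a compensator for the leader is $2n$.
\end{theorem}

\begin{proof}
Only the lower bound remains. Take a compensator of order $d$, and put $w=(\psi,\wh\psi)$ and $z=(v,w)$. In the diffusion term of \eqref{source}, replace $u_2^*$ by $h(t,\alpha,v)$. Together with \eqref{closed} and \eqref{comp}, this gives an equation of the form \eqref{real} for $z$.

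We first describe its diffusion field at time $T$. By \eqref{GammaT}, at that time
\[
I+\mathbf D_1\Gamma=\begin{pmatrix}I&0\\\mathbb D_1G_2&I\end{pmatrix},\qquad
\mathbf J_2=\begin{pmatrix}\mathbb C&0\\\mathbb B_1^\top G_2&\mathbb C\end{pmatrix},\qquad
\wh{\mathbf J}_2=\begin{pmatrix}\wh{\mathbb C}&0\\\mathbb B_1^\top\wh G_2&\wh{\mathbb C}\end{pmatrix}.
\]
So the diffusion coefficient of $x^*$ at time $T$ depends only on $v$, and the same is then true for $\zeta$. That of $\psi$ is $\mathbb C\psi+\wh{\mathbb C}\wh\psi$ plus a function of $v$. Those of $\wh x^*$ and $\wh\psi$ are zero. The field thus has the form $(f_i(v),\Sigma_iw+\bar f_i(v))$ with $f_i,\bar f_i$ Lipschitz. Consequently
\begin{equation}\label{tri}
\phi_a^{T,i}(v,w)=\big(\chi_{a,i}(v),\ e^{a\Sigma_i}w+\bar\chi_{a,i}(v)\big)
\end{equation}
with $\chi_{a,i},\bar\chi_{a,i}$ Lipschitz. The jump maps leave $w$ unchanged and transform $v$ by Lipschitz functions of $v$.

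Write $j=i_\nu$ and $j'=i_{\nu+1}$. The function
\[
F(t,z)=\mathcal K_2(t,j')X+\wh{\mathcal K}_2(t,j')\wh X-h(t,j',v)
\]
belongs to $\mathcal I_{j'}$. Apply Lemma \ref{lem:invariance}(b) in regime $j'$, then (a) to the jump from $j$ to $j'$, and then (b) in regime $j$. Evaluate the resulting identity at $t=T$ and use \eqref{tri}. For all $a,a'\in\R$, we obtain a Lipschitz function $h_{a,a'}$ such that
\[
\mathsf K\,e^{a'\Sigma_{j'}}e^{a\Sigma_j}\,w(T)=h_{a,a'}(v(T))\qquad\text{a.s.\ on }\{\alpha(T)=j\}.
\]

The linear span of the rows of the matrices on the left contains all their derivatives at $a=a'=0$. By (R5), it is $\R^{2n}$. Choosing $2n$ independent rows, we see that $w(T)$ is a Lipschitz function of $v(T)$ on $\{\alpha(T)=j\}$. On this event, $\Xi(T)$ therefore lies a.s.\ in a Lipschitz image of $\R^{2n+d}$. If $d<2n$, that image is Lebesgue null in $\R^{4n}$. This contradicts Lemma \ref{lem:density}(b) with $s=T$ and $r=4n$.
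\end{proof}

\section{Concluding remarks}\label{sec:concl}

For almost every regular game, the $4n$ variables in the feedback of \cite{LXZ} are all necessary when the chain can jump at least $2n$ times. For other chains, $2n+\ell$ variables are necessary and sufficient. The same dimension determines the exponent in the leader's loss from a finite memory.

Three questions remain open. We do not know the least order of a compensator when $\ell\le2n$. The proof of Theorem \ref{thm:comp} uses the Lipschitz bounds up to the terminal time, so it does not cover gains that blow up as $t\to T$. Finally, the upper bound in Theorem \ref{thm:loss}(i) concerns a restriction at a single time. For a memory that is finite at all times, we have proved only the lower bound.

\end{document}
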